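# IDENTIFYING THE FACTORS OF DETERMINISTIC WORLDS FROM CONTROLLABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for factorized world models usually rely on a transition density, which deterministic environments do not have. We show that controllability can take its place. We consider smooth deterministic dynamics in which one action may move every factor, and prove that the only obstruction to unique factorization is a feature that all actions transform projective-linearly. If no factor has such a feature, the world has a unique finest transition-independent factorization, for any number of actions and any factor dimensions. For scalar factors we give a necessary and sufficient condition: identification fails exactly when two factors are affine with the same gain or three factors follow the same Möbius maps. We also treat factors that drive one another. If no factor is conditionally projective or admits a further abstraction, the world has finitely many exact state abstractions, and they are the ancestral sets of a unique causal order.

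## 1 INTRODUCTION

Consider several pendulums that receive the same torque and are observed through a camera. Each evolves from its own state and the shared action, and a world model should discover them as separate factors. Now consider a point that the agent translates in the plane. Its coordinates $(x,y)$ also evolve separately, but so do $(x+y,y)$, and no transition data can favor either pair. A theory of factor identifiability should explain the difference between these worlds.

Existing results identify blocks of state variables (Liu et al., 2023) or factors that actions affect separately (Rodríguez-Sánchez et al., 2025). Transition-Independent Factorization (TIF; Anonymous, 2026) allows a shared action. Its theorem covers $K$ scalar factors with exponential-family transition densities, provided that $K$ actions give a full-rank response matrix and the dynamical graph is connected.

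However, that response matrix consists of derivatives of a log-density, so it is undefined in both examples above. The theorem also leaves open which worlds are truly ambiguous, and what happens when factors interact.

We answer these questions for smooth deterministic worlds. We keep a weak form of TIF's connectivity condition and drop its distributional and rank conditions. The main idea is to study the infinitesimal symmetries shared by two competing factorizations. Controllability forces these symmetries to point in every direction. Either they can move each factor separately, which makes the factorizations compatible, or they have a finite-dimensional quotient, which yields a projective feature.

**Contributions.** First, we prove unique factorization for factors of any dimension, and classify exact encoders that need not be invertible (Theorem 3.2). Second, we determine all ambiguous controllable worlds with scalar factors (Theorem 3.3). Third, we remove transition independence and identify coupled factors together with their causal order (Theorem 3.4).

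## 2 PROBLEM FORMULATION

### 2.1 Deterministic Factored Worlds

The state space is $S=S_1\times\dots\times S_K$, where $S_i\subseteq\mathbb R^{n_i}$ is an open box, possibly unbounded. Each action $a$ has an open box $D_a\subseteq S$ as its domain, and a smooth ($C^\infty$) transition map $T_a:D_a\to S$ with invertible Jacobian. The action set may be finite or infinite. Continuous time is included by treating a control and its duration as one action.

The factors are **transition-independent** if $T_a(s)_i=T_{a,i}(s_i)$. They are **triangular** if $T_a(s)_i$ depends only on $s_{\le i}=(s_1,\dots,s_i)$. Triangular dynamics allow any acyclic dependency graph between factors.

The *dynamical graph* has an undirected edge from $s$ to $T_a(s)$ whenever $s\in D_a$. We call the world **controllable** if every connected component of this graph is dense in $S$. This holds if the graph is connected, or if every open set can be reached from every state.

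### 2.2 Abstractions and Factor Identifiability

The agent observes $o=f(s)$ and learns $z=g(o)$ with values in a manifold. We assume that $h=g\circ f$ is smooth. The learned model is **exact** if its latent transitions $\tilde T_a$ satisfy

$$h\circ T_a=\tilde T_a\circ h\quad\text{on }D_a\text{ for all }a.\tag{2.1}$$

An **abstraction** is a smooth integrable subbundle $W$ of the tangent bundle $TS$ such that $DT_a(W_s)=W_{T_a(s)}$. It records the directions that an encoder discards. Indeed, if $h$ is exact and has constant rank, then $T_a$ maps level sets of $h$ into level sets, so $\ker Dh$ is an abstraction.

A **factorization** is a splitting $TS=W_1\oplus\dots\oplus W_L$ into nonzero subbundles whose partial sums are all abstractions. An exact local diffeomorphism $h=(h_1,\dots,h_L)$ with transition-independent latent dynamics gives the factorization $W_j=\bigcap_{l\ne j}\ker Dh_l$. We disregard the order of the members and write $W_{-j}=\bigoplus_{l\neq j}W_l$.

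Let $V_i$ be the directions of $s_i$, and let $U_i=\ker ds_{\le i}$, so that $TS=U_0\supset\dots\supset U_K=0$. Factor $i$ is **simple** if no abstraction lies strictly between $U_i$ and $U_{i-1}$. Scalar factors are always simple.

## 3 IDENTIFIABILITY THEORY

The planar point is ambiguous because its dynamics respect addition. The general obstruction is a feature with linear dynamics in homogeneous coordinates.

**Definition 3.1.** A **projective feature** of a transition-independent factor $i$ is a nonconstant smooth map $\varphi:S_i\to\mathbb{RP}^N$, for some $N$, such that

$$\varphi(T_{a,i}(s_i))=A_a\,\varphi(s_i)\tag{3.1}$$

for invertible matrices $A_a$. A **conditional projective feature** of a triangular factor $i$ is a smooth map $\varphi(s_{\le i})\in\mathbb{RP}^N$, not independent of $s_i$, that transforms in the same way by smooth invertible matrices $A_a(s_{<i})$.

For $N=1$, Eq. (3.1) says that every action is a Möbius map $\varphi\mapsto(\alpha\varphi+\beta)/(\gamma\varphi+\delta)$. For scalar factors, Theorems 3.2 and 3.4 only need to exclude $N=1$.

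**Theorem 3.2** (Unique Factorization). *Suppose that:*

1. *The factors are transition-independent.*
2. *The world is controllable.*
3. *No factor has a projective feature.*

*Then the following hold.*

*(a) There is a unique finest factorization, and every factorization is obtained by grouping its members.*

*(b) If the factors are simple, the abstractions are exactly the $2^K$ partial sums of $V_1,\dots,V_K$.*

Condition 3 concerns one true factor at a time. Controllability is therefore the only diversity required across factors.

Condition 3 is sufficient but not necessary. For scalar factors, as in TIF, we locate the exact boundary.

**Theorem 3.3** (Exact Identifiability of Scalar Factors). *A controllable world with $K$ transition-independent scalar factors has a second factorization into $K$ scalar factors if and only if one of the following holds:*

1. ***Equal-gain pair.*** *Two factors have real coordinates $u(s_i),v(s_k)$ in which every action takes the form*
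$$(u,v)\mapsto(\lambda_au+b_a,\ \lambda_av+c_a).$$
2. ***Möbius triple.*** *Three factors have coordinates $u,v,w$ in $\mathbb{RP}^1$, with pairwise disjoint ranges, in which every action applies one Möbius map $M_a$ to all three.*

*In either case, some exact injective encoder has transition-independent scalar latents and mixes the true factors.*

When factors interact, the data should determine both the variables and their order of influence. Given a partial order $\preceq$, call a set *ancestral* if it contains every $k\preceq i$ whenever it contains $i$.

**Theorem 3.4** (Identifiability of Coupled Factors). *Suppose that:*

1. *The factors are triangular and simple.*
2. *The world is controllable.*
3. *No factor has a conditional projective feature.*

*Then there is a unique partial order $\preceq$ on $\{1,\dots,K\}$ with the following property. Near every state there are coordinates $\hat s_i=\hat s_i(s_{\le i})\in\mathbb R^{n_i}$ in which the abstractions of the world are exactly*

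$$\ker d\hat s_B,\qquad B\text{ ancestral}.\tag{3.2}$$

*In particular, there are at most $2^K$ abstractions, and the next value of $\hat s_i$ depends only on the action and on the $\hat s_k$ with $k\preceq i$.*

No faithfulness assumption is needed, because passing from $s$ to $\hat s$ removes ancestral relations that are artifacts of the coordinates. Appendix A develops the common tools, and Appendix B proves the three theorems.

## 4 CONSEQUENCES FOR LEARNED WORLD MODELS

**Factorized models.** Assume the conditions of Theorem 3.2, and that the true factorization cannot be refined. Let $h$ be an exact local diffeomorphism with $L$ transition-independent branches. Each $\ker Dh_j$ is a sum of $V_i$'s. Since $S$ is a box, the $h_j$ are functions of disjoint groups of true factors. Thus $K$ is the largest achievable number of branches. If $L=K$ and $h$ is injective, then $z_j=h_j(s_{\pi(j)})$ for a permutation $\pi$ and invertible maps $h_j$.

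**Models without a decoder.** Under Theorem 3.2(b), every exact encoder of constant rank is an immersion of some subset of the true factors and ignores the others. This requires neither reconstruction nor a factorized architecture.

**Models with a learned graph.** Under Theorem 3.4, an exact local diffeomorphism whose latent dynamics follow an acyclic graph has at most $K$ factors. If it has $K$, they match the true factors so that the learned ancestor relation contains $\preceq$. If the two relations agree, each learned factor is locally a function of the corresponding $\hat s_i$ and its ancestors, invertible in $\hat s_i$. Appendix B.3 gives the details.

## 5 KEY CONDITIONS AND EXAMPLES

### 5.1 A Test for Projective Features

Drive $m$ copies of factor $i$ by the same actions from different initial states. In the triangular case, include one shared copy of $s_{<i}$.

**Proposition 5.1.** *In a controllable world, suppose that for every $m$ the dynamical graph of these copies has a component that is dense in some open set. Then factor $i$ has no projective feature, or no conditional one in the triangular case. To exclude $N=1$, it suffices to check $m=4$.*

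*Proof.* Let $\varphi$ be a feature. By Lemma A.1, $\partial\varphi/\partial s_i$ has constant positive rank. The tuple of the $m$ feature values therefore has rank at least $m$ everywhere. It maps each graph component into one orbit of $\mathrm{PGL}_{N+1}$. This orbit is semialgebraic, so its closure has dimension less than $(N+1)^2$. For $m=(N+1)^2$, that closure cannot contain the image of an open set. ∎

We use the Chow–Rashevskii theorem to check this test in continuous time: if the iterated brackets of the control fields span the tangent space at a point, its graph component contains a neighborhood of that point.

### 5.2 Examples

**Pendulums with a shared torque.** On $\mathbb R^{2K}$, let $\dot\theta_i=v_i$ and $\dot v_i=-\omega_i\sin\theta_i+a$, with distinct $\omega_i>0$ and $a\in\{0,1\}$. Theorem 3.2(b) applies (Appendix C). Every exact encoder of constant rank keeps or discards whole pendulums.

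**An arbitrary acyclic graph.** Take rationally independent $\lambda_i$, and let the actions be the local flows on $\mathbb R^K$ of

$$X_0=\sum_i\lambda_is_i\partial_i,\qquad X_1=\sum_i\Big(1+s_i^3+\sum_{k\in\mathrm{pa}(i)}s_k\Big)\partial_i.$$

The monomials of $X_1$ are eigenvectors of $[X_0,\cdot]$ with distinct eigenvalues. The generated Lie algebra thus contains each of them, and hence every $s_i^p\partial_i$. Polynomial interpolation gives controllability and the test above, so Theorem 3.4 applies.

**Two actions for any number of factors.** On $\mathbb R^K$, let $T_1(s)=s+\mathbf 1$ and $T_2(s)=(\lambda_is_i)_i$, with distinct $\lambda_i\in(0,1)$. Conjugates of $T_1$ translate by $(\lambda_i^m)_i$. These vectors include arbitrarily short bases, so the world is controllable. At the fixed point of $T_2$, an equal-gain pair would force $\lambda_i=\lambda_k$. A Möbius triple would give a Möbius map with three fixed points and force $\lambda_i=1$. Theorem 3.3 therefore gives identifiability.

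**An ambiguity that needs three factors.** Let three particles in disjoint intervals obey $\dot s=a_0+a_1s+a_2s^2$, with a shared action $a\in\mathbb R^3$. This world is controllable and is a Möbius triple. Yet every pair of particles is identifiable. No particle is affine in any coordinate, because some nontrivial action fixes a point with derivative one.

## 6 RELATED WORK

**Nonlinear ICA and identifiability in RL.** Temporal and auxiliary-variable ICA use variation in densities (Hyvärinen & Morioka, 2017; Khemakhem et al., 2020), as do mechanism sparsity (Lachapelle et al., 2026) and TIF. Zhang et al. (2026) identify linear-Gaussian controlled states up to an orthogonal map. We take the shared-action question and the dynamical graph from TIF.

**Deterministic representation learning.** The closest work is Ahuja et al. (2022). It reduces identifiability to finding the equivariances and imitators of a class of mechanisms, and computes them for affine mechanisms. Theorems 3.2 and 3.3 address that problem for the nonparametric class of transition-independent mechanisms. Baumgartner et al. (2026) use sparsity to disentangle the parameters of deterministic systems.

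**Decomposition of control systems.** Invariant distributions and Lie algebras are classical tools for constructing cascade and parallel decompositions (Krener, 1977; Respondek, 1982). Our results concern their uniqueness. The Möbius triple is the Riccati superposition rule (Lie & Scheffers, 1893), and Proposition 5.1 uses a form of ensemble controllability (Agrachev & Sarychev, 2020). Medvedev & Scanlon (2014) find similar group-like exceptions for invariant varieties of coordinatewise polynomial maps.

**Sources of the method.** Lemma A.2(b) is the orbit argument behind Gromov's (1988) open-dense theorem. The operator $\nabla$ below is Spencer's (Kumpera & Spencer, 1972). Relating ideals of transitive formal Lie algebras to invariant foliations goes back to Cartan and Guillemin (1968). Studying dynamics through the symmetries of its invariants follows Malgrange (2001). The passage from a distributive lattice to a partial order is Birkhoff's (1937). To our knowledge, Theorems 3.2–3.4 are new.

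## 7 CONCLUSION

In smooth deterministic worlds, controllability makes the factorization unique unless some factor has a projective feature. For independent scalar factors, the exceptions are exactly equal-gain pairs and Möbius triples. For coupled simple factors, the same method determines every abstraction and the causal order.

**Limitations.** The results assume exact prediction and locally invertible smooth transitions. They give no sample bounds and do not cover finite grids or TIF's stochastic setting. For vector-valued or coupled factors, our conditions are sufficient but not necessary.

## REFERENCES

A. Agrachev and A. Sarychev. Control in the spaces of ensembles of points. *SIAM J. Control Optim.*, 2020.

K. Ahuja, J. Hartford, and Y. Bengio. Properties from mechanisms: An equivariance perspective on identifiable representation learning. *ICLR*, 2022.

Anonymous. Identifying transition-independent state variables for factorized world models. Submitted to ICLR 2027, 2026.

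M. W. Baumgartner, A. Lei, J. Watson, and I. Posner. Disentangling dynamical systems: Causal representation learning meets local sparse attention. arXiv:2603.14483, 2026.

G. Birkhoff. Rings of sets. *Duke Math. J.*, 1937.

M. Gromov. Rigid transformations groups. In *Géométrie différentielle*. Hermann, 1988.

V. Guillemin. A Jordan–Hölder decomposition for a certain class of infinite dimensional Lie algebras. *J. Differential Geom.*, 1968.

A. Hyvärinen and H. Morioka. Nonlinear ICA of temporally dependent stationary sources. *AISTATS*, 2017.

I. Khemakhem, D. Kingma, R. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

A. J. Krener. A decomposition theory for differentiable systems. *SIAM J. Control Optim.*, 1977.

A. Kumpera and D. Spencer. *Lie Equations, Vol. I*. Princeton, 1972.

S. Lachapelle et al. Nonparametric partial disentanglement via mechanism sparsity. *JMLR*, 2026.

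S. Lie and G. Scheffers. *Vorlesungen über continuierliche Gruppen*. Teubner, 1893.

Y. Liu et al. Learning world models with identifiable factorization. *NeurIPS*, 2023.

B. Malgrange. Le groupoïde de Galois d'un feuilletage. *Monogr. Enseign. Math.* 38, 2001.

A. Medvedev and T. Scanlon. Invariant varieties for polynomial dynamical systems. *Ann. of Math.*, 2014.

P. J. Olver. *Equivalence, Invariants, and Symmetry*. Cambridge, 1995.

W. Respondek. On decomposition of nonlinear control systems. *Systems Control Lett.*, 1982.

R. Rodríguez-Sánchez, C. Allen, and G. Konidaris. From pixels to factors. arXiv:2510.02484, 2025.

X. Zhang et al. On the identifiability of controlled world models. arXiv:2607.22430, 2026.

## A FORMAL SYMMETRIES OF A CONTROLLABLE WORLD

Throughout, the world is controllable. An object indexed by states is *invariant* if each $T_a$ carries its value at $x$ to its value at $T_a(x)$.

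Besides Frobenius' theorem, we use two classical facts.

- Orbits of real algebraic group actions are semialgebraic, locally closed, embedded submanifolds.
- **Lie's classification.** A finite-dimensional Lie algebra of smooth vector fields on an open interval, with no common zero, has one of three forms. It is $\langle\partial_u\rangle$ or $\langle\partial_u,u\partial_u\rangle$ for a real coordinate $u$, or the pullback of $\mathfrak{sl}_2(\mathbb R)$ by a local diffeomorphism $u$ into $\mathbb{RP}^1$. See Olver (1995, Ch. 2) for the local form. Continuing $u$ along the interval gives this statement.

### A.1 Existence of Symmetries

**Lemma A.1.** *A bounded, invariant, lower semicontinuous integer function on $S$ is constant.*

*Proof.* The set where it is maximal is open and nonempty, so it meets every graph component. ∎

Hence invariant ranks of smooth matrices are constant. Sums and intersections of invariant subbundles are subbundles, and intersections of abstractions are abstractions.

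A *formal field* at $x$ is a vector field $\xi_x=\sum_\alpha\xi_\alpha(s-x)^\alpha/\alpha!$ with formal power series components. Smooth objects act on it through their Taylor series. It is *tangent* to $W$ if the one-forms annihilating $W$ kill it. It *preserves* $W$ if bracketing with it preserves tangency to $W$.

A family $(\xi_x)_{x\in S}$ is *smooth* if every coefficient $\xi_\alpha(x)$ is smooth. Let $\nabla_j$ differentiate a family in $x_j$ with $s$ fixed. Its coefficients are $\partial_j\xi_\alpha-\xi_{\alpha+e_j}$, so

$$\frac{\partial}{\partial x_j}\big[\xi_x(x)\big]=(\nabla_j\xi)_x(x)+\frac{\partial\xi_x}{\partial s_j}(x).\tag{A.1}$$

The same definition applies to scalar series. The operator $\nabla$ is a flat connection that does not depend on coordinates, and its parallel families are the Taylor series of smooth fields. It satisfies the Leibniz rule for brackets and commutes with linear differential operators that have smooth coefficients.

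A **system** $\mathfrak a$ is a $C^\infty(S)$-module of smooth families that is closed under all $\nabla_j$ and has invariant fibres $\mathfrak a_x$. Its values $\xi_x(x)$ form an invariant subbundle $\operatorname{ev}\mathfrak a$, by Lemma A.1. Sums and brackets of systems are systems.

Fix a finite set $\Sigma$ of abstractions. Let $\mathfrak g_x$ be the Lie algebra of formal fields at $x$ that preserve every member of $\Sigma$. Call an abstraction **admissible** if every $\mathfrak g_x$ preserves it. Intersections of admissible abstractions are admissible. For admissible $W$, define

$$I(W)_x=\{\xi\in\mathfrak g_x:\xi\text{ is tangent to }W\},\qquad \mathfrak g^W_x=\{\xi\in\mathfrak g_x:\xi(x)\in W_x\}.$$

The first is an ideal of $\mathfrak g_x$ and the second is a subalgebra.

**Lemma A.2.**

*(a) The spaces $\mathfrak g_x$ and $I(W)_x$ are the fibres of systems. There is an $m$ such that every $\xi\in\mathfrak g_x$ tangent to $W$ up to order $m$ has $\xi(x)\in\operatorname{ev}I(W)$.*

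*(b) We have $\operatorname{ev}\mathfrak g=TS$. Every element of $\mathfrak g_x^W$ extends to a smooth family in $\mathfrak g^W$.*

*Proof.* (a) The equations for $\mathfrak g$ are $\omega([\xi,w])=0$, where $w$ and $\omega$ run through frames of a member of $\Sigma$ and of its annihilator. For $I(W)$, add the equations of tangency to $W$.

In either case, let $E^m_x$ be the space of $(m+1)$-jets that solve the equations up to order $m$ at $x$. These spaces are invariant, as are their projections to $k$-jets. By Lemma A.1 they are smooth bundles. For fixed $k$, the projections decrease with $m$ and stabilize to a bundle $\bar E^k$. Each map $\bar E^{k+1}\to\bar E^k$ is onto, so $\bar E^k_x$ consists of the $k$-jets of formal solutions. Stabilization for $k=0$ gives the required $m$.

A section of $\bar E^0$ lifts successively through these surjections, with any prescribed compatible lift at one point. Thus every formal solution belongs to a smooth family of solutions. Such families are closed under $\nabla$, which commutes with the equations.

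(b) View $\Sigma$ as a map $\sigma$ from $S$ to a product of Grassmannians. Translate its $k$-jet $j^k_y\sigma$ to the origin. The algebraic group of $(k+1)$-jets of diffeomorphisms fixing the origin acts on these jets. Let $\mathcal O$ be the orbit of $j^k_x\sigma$.

By invariance, $j^k_y\sigma\in\mathcal O$ on the graph component of $x$. By density, $j^k_y\sigma\in\overline{\mathcal O}$ for all $y$. Since $\mathcal O$ is open in its closure, $j^k_y\sigma\in\mathcal O$ for all $y$ near $x$.

Differentiate along a constant field $v$. The result is tangent to $\mathcal O$. Hence some field $\eta$ with $\eta(x)=0$ has the same Lie derivative on $\sigma$ as $v$, up to order $k$. Then $v-\eta$ solves the equations up to order $k$ and has value $v$. As $k$ is arbitrary, $\bar E^0=TS$. Lifting a section of $W$ as in (a) proves the last claim. ∎

**Lemma A.3.** *Let $\mathfrak a$ be an ideal system, meaning that each $\mathfrak a_x$ is an ideal of $\mathfrak g_x$. Then $\mathfrak a_x$ is tangent to $\operatorname{ev}\mathfrak a$. For every admissible $W$, including $W=0$, the sum $\operatorname{ev}\mathfrak a+W$ is an admissible abstraction.*

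*Proof.* Let $\omega$ annihilate $\operatorname{ev}\mathfrak a$. The series $\omega(\xi_x)$ vanishes at $x$, for all $x$ and all families $\xi$ in $\mathfrak a$. If this holds for its derivatives of order $k$, then Eq. (A.1) and closure under $\nabla$ give it for order $k+1$. This proves tangency.

Elements of $\mathfrak a_x$ whose values form a basis therefore generate, over formal power series, all fields tangent to $\operatorname{ev}\mathfrak a$. They are stable under brackets with $\mathfrak g_x$ modulo $\mathfrak a_x$, and they preserve $W$. Hence the fields tangent to $\operatorname{ev}\mathfrak a+W$ are closed under brackets and preserved by $\mathfrak g_x$, at every $x$. Frobenius' theorem gives integrability. ∎

### A.2 Decoupling

Call a set of formal fields at $0\in\mathbb R^r$ *spanning* if its values span $\mathbb R^r$.

**Lemma A.4.**

*(a) A space of formal fields that vanish at $0$, stable under brackets with a spanning set, is zero.*

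*(b) The centralizer of a spanning set has dimension at most $r$.*

*(c) A Lie algebra of formal fields with a finite-dimensional spanning ideal is finite-dimensional.*

*Proof.* For (a), take a nonzero element of least order. Its bracket with a suitable member of the spanning set is nonzero and has lower order, a contradiction. By (a), evaluation is injective on the centralizer, which gives (b). For (c), the adjoint action on the ideal has finite-dimensional image, and its kernel is finite-dimensional by (b). ∎

Let $F\subsetneq W$ be admissible. Choose local coordinates $(b,y,t)$, centered at $x$, with $W=\ker db$ and $F=\ker d(b,y)$. Every $\xi\in\mathfrak g_x$ has components $(\beta(b),\eta(b,y),\tau(b,y,t))$, and it lies in $\mathfrak g^W_x$ exactly when $\beta(0)=0$. Thus

$$\rho(\xi)=\eta(0,\cdot)$$

defines a homomorphism from $\mathfrak g^W_x$ to formal fields in $y$. Its image is spanning by Lemma A.2(b). Its kernel consists of the fields tangent to $F$ along the leaf of $W$ through $x$.

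Call the pair $(F,W)$ **finite** if $\rho(\mathfrak g^W_x)$ is finite-dimensional for some $x$.

**Lemma A.5** (Decoupling). *Let $W$ be admissible.*

*(a) If $F=\operatorname{ev}I(W)$ differs from $W$, then $(F,W)$ is finite.*

*(b) Let $\mathfrak a,\mathfrak b$ be ideal systems with $W\subseteq\operatorname{ev}\mathfrak a\cap\operatorname{ev}\mathfrak b$. If $F=W\cap\operatorname{ev}[\mathfrak a,\mathfrak b]$ differs from $W$, then $(F,W)$ is finite.*

*Proof.* In both cases $F$ is admissible by Lemma A.3. By Lemma A.4(a), $\rho$ kills every ideal of $\mathfrak g^W_x$ whose values lie in $F_x$.

(a) Take $m$ from Lemma A.2. The fields whose component $\beta$ vanishes up to order $m$ form an ideal of finite codimension in $\mathfrak g^W_x$. Their values lie in $F_x$, so $\rho$ kills them.

(b) The ideals $\mathfrak a'=\mathfrak a_x\cap\mathfrak g_x^W$ and $\mathfrak b'=\mathfrak b_x\cap\mathfrak g_x^W$ have spanning images. These images commute, because the ideal $[\mathfrak a',\mathfrak b']$ has values in $F_x$. Apply Lemma A.4(b) and then (c). ∎

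### A.3 From Finite Pairs to Projective Features

**Lemma A.6.** *Let $(F,W)$ be finite, where $W=\ker db$ and $b$ is a possibly empty subset of the coordinates of $S$. Put $r=\operatorname{rank}(W/F)$.*

*(a) There are smooth sections $e_1,\dots,e_d$ spanning $W/F$. On each leaf of $W$, they form a basis of a Lie algebra $\mathfrak l_b$ of fields projectable along $F$. Each $T_a$ maps $\mathfrak l_b$ isomorphically to the algebra of the image leaf, by a smooth matrix $A_a(b)$.*

*(b) There is a smooth map $\varphi:S\to\mathbb{RP}^N$, constant along $F$ but not along $W$, that each $T_a$ transforms by a smooth invertible matrix depending only on $b$. If $r=1$, one can take $N=1$.*

*Proof.* (a) Regard $\mathfrak l_x=\rho(\mathfrak g_x^W)$ as a space of Taylor series of sections of $W/F$ along the leaf. Its $k$-jets are invariant and, by Lemma A.2(b), spanned by smooth families. Their dimension is therefore constant for each $k$. Hence the $\mathfrak l_x$ have a common finite dimension $d$ and embed in $k$-jets for large $k$, forming a smooth bundle.

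Let $\partial_j$ be a coordinate direction in $W$, and let $\xi$ be a smooth family in $\mathfrak g^W$. In Eq. (A.1), the left side and the last term have zero $b$-component. Thus $\nabla_j\xi$ lies in $\mathfrak g^W$. Moreover, $\nabla_j$ commutes with restriction to the leaf and with reduction modulo $F$. It therefore induces an invariant flat connection on $\mathfrak l$ along the leaves.

The leaves are boxes. Parallel transport of a frame over a transverse coordinate slice gives a global frame. Its members, being parallel, are the leafwise Taylor series of smooth sections $e_j$. On each leaf, parallel sections are closed under brackets. Finally, $T_a$ preserves the connection and the leaves meet $D_a$ in connected sets, so its matrix in this frame depends only on $b$.

(b) Suppose first that $d>r$. Let $\varphi(s)$ be the kernel of the evaluation map $\mathbb R^d\to W_s/F_s$, in Plücker coordinates. It transforms by an exterior power of $A_a(b)$. It is constant along $F$ because the $e_j$ are projectable. It is not constant on a leaf, since no nonzero combination of the $e_j$ vanishes on a whole leaf.

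Now suppose that $d=r$. The frame defines a leafwise one-form $\theta:W\to W/F\cong\mathbb R^d$ with

$$d\theta(X,Y)=-[\theta X,\theta Y]_{\mathfrak l_b},\qquad T_a^*\theta=A_a\theta.\tag{A.2}$$

By Lemma A.1, either every $\mathfrak l_b$ is abelian or none is.

In the abelian case, integrate $du=\theta$ along the leaves, starting from the transverse slice. Then $u\circ T_a=A_au+c_a(b)$, and we take $\varphi=[u:1]$.

In the other case, Eq. (A.2) is the integrability condition for the leafwise equation $d\Phi=\Phi\operatorname{ad}\theta$. Solve it in $\mathrm{GL}_d$ with $\Phi=\mathrm{Id}$ on the slice. The matrix $(\Phi\circ T_a)A_a$ solves the same equation, so $\Phi\circ T_a=B_a(b)\Phi A_a(b)^{-1}$. Take $\varphi=[\Phi]$. This is constant along $F$. It is not constant along $W$, because a nonzero $\operatorname{ad}v$ kills $v$ and so is not scalar.

Finally, let $r=1$. Lie's classification gives $d\le3$, and the constructions above have $N=1$ when $d\le2$. If $d=3$, the $\mathfrak l_b$ form a bundle of copies of $\mathfrak{sl}_2(\mathbb R)$ over a box. This bundle is trivial, so the frame can be chosen with standard structure constants. The evaluation kernel is then the stabilizer of a unique point $\varphi(s)\in\mathbb{RP}^1$, and $A_a(b)$ lies in $\operatorname{Aut}\mathfrak{sl}_2(\mathbb R)=\mathrm{PGL}_2(\mathbb R)$. ∎

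## B PROOFS OF THE IDENTIFIABILITY THEOREMS

### B.1 Proof of Theorem 3.2

Let $\Sigma$ contain the partial sums of the true factorization and of two arbitrary factorizations $(W_j)$ and $(W'_l)$. Include also one arbitrary abstraction $W$.

**Step 1: Decoupling one member of a factorization.** Suppose that $F=\operatorname{ev}I(W_j)\ne W_j$. Then $(F,W_j)$ is finite by Lemma A.5(a), and $F+W_{-j}$ is admissible by Lemma A.3. First integrals of $F+W_{-j}$ serve as the coordinates $y$ for both $(F,W_j)$ and $(F+W_{-j},TS)$. The two maps $\rho$ agree on $\mathfrak g_x^{W_j}$, which has finite codimension in $\mathfrak g_x$. Hence $(F+W_{-j},TS)$ is finite.

For the true factorization, Lemma A.6 would then give a projective feature of one factor. Therefore $\operatorname{ev}I(V_i)=V_i$ for all $i$.

**Step 2: No pair $(F,TS)$ is finite.** Otherwise $I(F)_x=\ker\rho$ has finite codimension in $\mathfrak g_x$. Choose $i$ with $V_i\not\subseteq F$, and set

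$$G=\operatorname{ev}I(V_i\cap F)+V_{-i}\subsetneq TS.$$

By Lemma A.3, $G$ is admissible and the map $\rho$ of $(G,TS)$ kills $I(V_i)_x\cap I(F)_x$. The image of $I(V_i)_x$ is thus a finite-dimensional spanning ideal. By Lemma A.4(c), $(G,TS)$ is finite. Lemma A.6 gives a projective feature of factor $i$, a contradiction.

**Step 3: A common refinement.** By Steps 1 and 2, the ideal systems $\sum_jI(W_j)$ and $\sum_lI(W'_l)$ both have value bundle $TS$. Lemma A.5(b) and Step 2 give

$$TS=\sum_{j,l}\operatorname{ev}[I(W_j),I(W'_l)].$$

The $(j,l)$ summand lies in $W_j\cap W'_l$, and these intersections are linearly independent. Each summand therefore equals its intersection. All partial sums are abstractions by Lemma A.3, so the nonzero intersections form a common refinement.

A factorization with the largest number of members must then refine every other one. This proves (a).

**Step 4: All abstractions.** Let the factors be simple. By Step 1, $U_i$ and $V_{-i}$ are value bundles of ideal systems. If $P\subseteq V_i$ is admissible, then $P+U_i$ is an abstraction, so $P$ is $0$ or $V_i$. This applies to $W\cap V_i$. It also applies to $(W+V_{-i})\cap V_i$, the projection of $W$ to $V_i$.

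It remains to exclude the case where $W\cap V_i=0$ and $W$ projects onto $V_i$. Let $\mathfrak h=\{\xi\in I(V_i)_x:\xi(x)=0\}$. In this case $\mathfrak h=I(V_i)_x\cap\mathfrak g^W_x$, so $\mathfrak h$ is stable under $\mathfrak g^W_x$.

Use the map $\rho$ of $(V_{-i},TS)$. The image of $\mathfrak g^W_x$ is spanning, so $\rho(\mathfrak h)=0$ by Lemma A.4(a). Hence $\rho(I(V_i)_x)$ is a finite-dimensional spanning ideal, contradicting Step 2. This proves (b). ∎

### B.2 Proof of Theorem 3.3

**Step 1: Both configurations are ambiguous.** For an equal-gain pair, replace $u$ by $u+v$. For a Möbius triple, replace $w$ by the point that has coordinate $2$ in the projective chart sending $(u,v,w)$ to $(0,\infty,1)$. This point also evolves by $M_a$. In a chart with $v=\infty$ it equals $2w-u$, so it is invertible in $w$ and depends on $u$. Both encoders are exact and injective, and both mix factors.

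**Step 2: A finite-dimensional symmetry algebra.** Conversely, let $(W_j)$ be a second scalar factorization, and let $\Sigma$ contain the partial sums of both. Link $i$ and $k$ if some line $W_j$ has nonzero components in both $V_i$ and $V_k$. By Lemma A.1, the links do not depend on the state.

Some connected component $B$ has $|B|\ge2$. The sum $V_{-B}$ of the remaining $V_i$ is a sum of $W_j$'s. The other $W_j$ therefore descend to line fields on $S_B=\prod_{i\in B}S_i$. Since $B$ is connected:

> (∗) A diagonal linear map that preserves these lines at a point is scalar.

Use the map $\rho$ of $(V_{-B},TS)$. Its image consists of fields $\sum_{i\in B}\xi_i(s_i)\partial_i$ that preserve the line fields. Suppose that $\xi$ in the image has zero $1$-jet, and take $\eta$ in the image with value $\partial_i$. The linear part of $[\eta,\xi]$ can be nonzero only in its $i$th diagonal entry, so it vanishes by (∗). Lemma A.4(a) now shows that every such $\xi$ is zero. Thus the pair is finite.

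Lemma A.6(a) gives a finite-dimensional Lie algebra $\mathfrak l$ of smooth fields of this form on $S_B$. It spans every tangent space, and each action induces an automorphism of it. Let $\mathfrak l_i$ be its projection to factor $i$, with kernel $\mathfrak k_i$. Choose coordinates $u_i$ by Lie's classification.

**Step 3: Some $\mathfrak l_i$ is $\mathfrak{sl}_2$.** Let $C=\{k\in B:\mathfrak k_k=\mathfrak k_i\}$. Automorphisms of $\mathfrak{sl}_2$ come from Möbius maps. We can therefore choose the $u_k$, $k\in C$, so that each field of $\mathfrak l$ has the same expression in all of them. Since $\mathfrak l$ spans, these coordinates have distinct values at every state, and $|C|\le3$.

For $k\notin C$, we have $\mathfrak k_k\not\subseteq\mathfrak k_i$ because $\dim\mathfrak l_k\le3$. Hence the ideal $\mathfrak k_k$ projects onto the simple algebra $\mathfrak l_i$. An iterated bracket of these ideals also projects onto $\mathfrak l_i$, and it vanishes outside $C$. If $C=B$, use $\mathfrak l$ itself.

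If $|C|\le2$, this ideal contains a field that vanishes at a chosen state and has derivative $1$ on factor $i$. Its derivative is $-1$ on the other member of $C$, if there is one, and $0$ outside $C$. This contradicts (∗), so $|C|=3$.

Each action induces an automorphism of $\mathfrak l/\mathfrak k_i$, given by a Möbius map $M_a$. It carries point stabilizers to point stabilizers, so $u_k\circ T_{a,k}=M_a\circ u_k$ for $k\in C$. This is a Möbius triple.

**Step 4: Every $\mathfrak l_i$ is affine.** Write $\xi_i=(\alpha_i(\xi)u_i+\beta_i(\xi))\partial_{u_i}$, with linear forms $\alpha_i,\beta_i$ on $\mathfrak l$. Each $T_{a,i}$ normalizes $\langle\partial_{u_i}\rangle$, so it is affine in $u_i$, with some slope $\lambda_i(a)$.

Compositions of local flows of $\mathfrak l$ act transitively on $S_B$. Choose one, $\gamma_a$, that agrees with $T_a$ at a point. Let $\xi_a$ be the sum of its generators, weighted by their flow times. Applying (∗) to $\gamma_a^{-1}T_a$ gives a scalar $\mu_a$ with

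$$\lambda_i(a)=\mu_a\exp\alpha_i(\xi_a),\qquad i\in B.\tag{B.1}$$

If two of the $\alpha_i$ coincide, this is an equal-gain pair.

Suppose that they are distinct. The algebra $[\mathfrak l,\mathfrak l]$ consists of constant fields, and $[\xi,\partial_{u_i}]=-\alpha_i(\xi)\partial_{u_i}$. Since these weights are distinct, $[\mathfrak l,\mathfrak l]$ is a coordinate subspace. It contains $\partial_{u_i}$ whenever $\alpha_i\ne0$, because then $\mathfrak l_i$ is nonabelian.

If no $\alpha_i$ were zero, we could add a constant field to any $\xi$ to make it vanish at a chosen point. Then (∗) would make all the $\alpha_i$ equal. So exactly one index $k$ has $\alpha_k=0$. The same correction shows that $\beta_k(\xi)=0$ implies $\alpha_i(\xi)=0$ for all $i$. Fixing $i\ne k$, we get $\alpha_i=c\beta_k$ with $c\ne0$.

Pushing forward by $T_a$ preserves $\alpha_i$ and multiplies $\beta_k$ by $\lambda_k(a)$. Hence $\lambda_k(a)=1$, and Eq. (B.1) gives $\mu_a=1$. The maps $T_a$ and $\gamma_a$ then both translate $u_k$, by the same amount $\beta_k(\xi_a)$. Therefore $T_a$ multiplies $e^{cu_k}$ by $\lambda_i(a)$, and $(u_i,e^{cu_k})$ is an equal-gain pair. ∎

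### B.3 Proof of Theorem 3.4

Let $\Sigma$ contain $U_0,\dots,U_K$ and three arbitrary abstractions. By Lemma A.6, no pair $(U_j,U_{j-1})$ is finite.

We use a *restriction* property. If $(F,W)$ is finite, $P$ is admissible and $F\cap P\ne W\cap P$, then $(F\cap P,W\cap P)$ is finite. Indeed, a field in $\mathfrak g_x^{W\cap P}$ that is tangent to $F$ along the leaf of $W$ is tangent to $F\cap P$ along the leaf of $W\cap P$. The second map $\rho$ therefore has a kernel of finite codimension.

**Step 1: The true chain decouples.** Suppose that $F=\operatorname{ev}I(U_i)\ne U_i$. Then $(F,U_i)$ is finite. Take the least $j$ with $U_j\subseteq F$, so that $j>i$. Simplicity gives $F\cap U_{j-1}=U_j$. Restriction makes $(U_j,U_{j-1})$ finite, a contradiction. Hence $\operatorname{ev}I(U_i)=U_i$ for all $i$.

**Step 2: No pair is finite.** Suppose that $(F,W)$ is finite, and take the least $j$ with $W\cap U_j\subseteq F$. After restricting to $U_{j-1}$, we may assume

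$$W\cap U_j\subseteq F\subsetneq W\subseteq U_{j-1}.$$

By Step 1 and Lemma A.3, $F+U_j$ and $W+U_j$ are abstractions. Their ranks differ because $F\cap U_j=W\cap U_j$. Simplicity then gives $F=W\cap U_j$ and $W+U_j=U_{j-1}$.

Thus $s_j$ serves as $y$ for both $(F,W)$ and $(U_j,U_{j-1})$, and $\mathfrak g_x^{U_{j-1}}=\mathfrak g_x^W+I(U_j)_x$. The two maps $\rho$ have the same image, a contradiction.

**Step 3: The abstractions form a distributive lattice.** Lemma A.5 now gives

$$\operatorname{ev}I(W)=W,\qquad\operatorname{ev}[\mathfrak a,\mathfrak b]=\operatorname{ev}\mathfrak a\cap\operatorname{ev}\mathfrak b$$

for all admissible $W$ and all ideal systems $\mathfrak a,\mathfrak b$. Let $P,W,W'$ be the three arbitrary members of $\Sigma$. Lemma A.3 shows that $W+W'$ is an abstraction. Bilinearity of the bracket gives

$$P\cap(W+W')=\operatorname{ev}[I(P),I(W)+I(W')]=(P\cap W)+(P\cap W').$$

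**Step 4: The order and the coordinates.** By simplicity, $(W\cap U_{i-1})+U_i$ is $U_i$ or $U_{i-1}$ for every abstraction $W$. Let $R(W)$ be the set of $i$ for which it is $U_i$. Distributivity gives

$$R(W\cap W')=R(W)\cup R(W'),\qquad R(W+W')=R(W)\cap R(W').$$

Counting dimensions along the chain gives $\operatorname{codim}W=\sum_{i\in R(W)}n_i$. If $R(W)=R(W')$, then $W$, $W'$ and $W\cap W'$ have the same rank. So $R$ is injective, and the lattice is finite.

Let $M_i$ be the sum of all $W$ with $i\in R(W)$. Then $U_i\subseteq M_i$, and $i\in R(W)$ holds exactly when $W\subseteq M_i$. Define $k\preceq i$ by $M_i\subseteq M_k$. This implies $k\in R(U_i)$, that is, $k\le i$, so $\preceq$ is a partial order. Every $R(W)$ is ancestral, and every ancestral set $B$ equals $R(\bigcap_{i\in B}M_i)$.

Since $M_i\cap U_{i-1}=U_i$, we can locally choose $n_i$ first integrals $\hat s_i$ of $M_i$ whose differentials are independent on $U_{i-1}/U_i$. They depend only on $s_{\le i}$, and together the $\hat s_i$ form a chart. We have $W\subseteq\ker d\hat s_{R(W)}$, with equality by dimension. This proves Eq. (3.2).

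In any chart of the stated form, $R(\ker d\hat s_B)=B$. The ancestral sets, and hence the order, are therefore unique. Invariance of $M_i$ gives the claim about the dynamics. ∎

**Learned graphs.** Number the learned factors in topological order. The sets $B_j=R(\ker Dh_{\le j})$ increase strictly, so there are at most $K$ factors. If there are $K$, write $B_j\setminus B_{j-1}=\{\pi(j)\}$.

Let $J$ be ancestral in the learned graph, and put $W=\ker Dh_J$. Then

$$j\in J\iff W\cap\ker Dh_{<j}=W\cap\ker Dh_{\le j}\iff\pi(j)\in R(W).$$

Thus $\pi(J)$ is ancestral for $\preceq$, and $h_J$ is locally a reparameterization of $\hat s_{\pi(J)}$. Taking $J$ to be the ancestors of $j$, with and without $j$ itself, proves the claims in Section 4.

## C THE PENDULUM EXAMPLE

Let $\mathcal L$ be the Lie algebra generated by the drift $X$ and by $Y=\sum_i\partial_{v_i}$. For one pendulum and functions $p,q$ of $\theta$, put $p^\sharp=p\,\partial_\theta-vp'\partial_v$. Then

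$$[p\,\partial_v,v\partial_\theta]=p^\sharp,\qquad[p^\sharp,q\,\partial_v]=(pq)'\partial_v,\qquad[\cos^\sharp,\sin^\sharp]=\partial_\theta.\tag{C.1}$$

The algebra $\mathcal L$ contains $Z=[Y,X]=\sum_i\partial_{\theta_i}$ and $Q=X+[Z,[Z,X]]=\sum_iv_i\partial_{\theta_i}$. Suppose that it contains $\sum_ic_i\partial_{\theta_i}$. Bracketing with $X$ and then $Z$ gives $\sum_ic_i\omega_i\cos\theta_i\,\partial_{v_i}$ and its sine analogue. Eq. (C.1) then gives $\sum_ic_i\omega_i^2\partial_{\theta_i}$.

By the Vandermonde determinant, $\mathcal L$ contains each $\partial_{\theta_i}$. Induction with Eq. (C.1) now gives $p\,\partial_v$ and $p^\sharp$ on each pendulum, for every trigonometric polynomial $p$ of mean zero. These fields span at every state. They also span for any number of copies whose angles are distinct modulo $2\pi$. This gives controllability and, by Proposition 5.1, the absence of projective features.

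Finally, an abstraction strictly between $U_i$ and $U_{i-1}$ would give a line field in $U_{i-1}/U_i$ preserved by $\mathcal L$. The fields $p\,\partial_{v_i}$ with a simple zero at a given angle force this line to be $\langle\partial_{v_i}\rangle$. But $Q$ does not preserve that line field. The factors are therefore simple.
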